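# Sharp Minimax Rates and Exact Constants for Hölder Gaussian Functionals and Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of an $s$-Hölder map, for any $s>0$, from $m$ evaluations under a Gaussian law on a Hilbert space. One formula gives the minimax integrated error up to constant factors, uniformly in $m$ and in the output dimension. It applies to a family of covariances that includes polynomial, exponential and finite-rank spectra, and it covers passive noisy regression, adaptive noisy queries and adaptive exact queries. A companion formula covers fixed designs. For infinite-dimensional outputs we also find the exact leading constant at every smoothness order, for all spectra that decay subexponentially and are $O(j^{-\tau})$ for some $\tau>1$. For example, with Brownian inputs and integer $s$, the squared risk is asymptotic to $(\pi/(2\log m))^{2s}/(2s-1)!!$. The proofs use a multiscale cutoff of a Gaussian field, a sharp Hermite tail inequality, and a count of the Hermite directions that are visible at typical inputs.

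## 1 Introduction

The cost of learning a response to a random field depends on how fast the input variances decay, how smooth the response is, and how many components it has. Sharp answers are available for Lipschitz responses and covariance eigenvalues $\lambda_j\asymp j^{-\tau}$. Anonymous (2026) proves that scalar responses have minimax error of order $(\log m)^{-(\tau+1)/2}$, under passive sampling and under adaptive queries. Liu (2026) finds the dependence on the output dimension for nonadaptive designs.

We treat every smoothness order, every output dimension and a much wider range of spectra. The budget determines a resolution $\rho$ through a volume equation. Let $k$ be the number of input directions whose standard deviation is at least $\rho$. For $s$-Hölder maps with $d$ outputs, the minimax error has order

$$\rho^s\,\min\{1,d/k\}^{\min\{s,1\}/2}.$$

The main theorem of Anonymous (2026) is the case $s=d=1$, $\lambda_j\asymp j^{-\tau}$. For $d=\infty$ and subexponential spectra we go beyond the order and determine the risk up to a factor $1+o(1)$.

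**The quantitative gap.** First take scalar output, unit noise, iid design and $\lambda_j=e^{-aj}$. Adcock et al. (2026, Theorems 2.5 and 6.6) show that the logarithm of the error has order $-\sqrt{\log m}$, and they leave the coefficient open. Theorem 1 gives the error itself:

$$R_m\asymp e^{-s\sqrt{a\log m}}\,(\log m)^{-\min\{s,1\}/4}.$$

Next take Brownian inputs in $L^2(0,1)$ and infinite-dimensional output. For $s=1$, Liu (2026) gives squared risk of order $(\log m)^{-2}$. Theorem 2 gives, for every integer $s\ge1$ and also under adaptive exact queries,

$$Q_m\sim\frac1{(2s-1)!!}\left(\frac{\pi}{2\log m}\right)^{2s}.$$

For noninteger $s$ the constant is an explicit one-dimensional supremum.

Section 2 discusses earlier work. Sections 3–4 state and explain the two main theorems, and Section 5 treats fixed designs. Appendices A–F contain the proofs.

## 2 Related work

**Lipschitz classes.** Our experiments, their comparison and the use of a Hermite projection estimator follow Anonymous (2026). Hermite approximation of Lipschitz maps also appears in Adcock et al. (2024) and Bizeul & Klartag (2025). From Liu (2026) we take reweighted Hermite degrees, the combined rank and trace bound for a derivative, and the reflection argument for a randomly rotated feature map. Liu also cuts off a random map to enforce a Lipschitz bound. That paper includes some non-Gaussian product laws, which we do not treat. It leaves adaptive queries with vector outputs open; Theorem 1 settles this for Gaussian laws.

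**Higher smoothness.** Kovachki et al. (2024) prove polylogarithmic lower bounds for deterministic sampling of smooth functionals. Adcock et al. (2026) treat Hölder classes at the level of the logarithm of the risk. In fixed dimension the rates are classical (Stone, 1982). Our fixed-design proof adapts the smoothed distance functions and product rules that Hinrichs et al. (2014, 2017) used for integration. It also uses hyperinterpolation (Sloan, 1995).

**Other ingredients.** Sorting rare defects into isolated clusters at increasing scales is a method from fault-tolerant computation (Gács, 2001; Durand et al., 2012). The entropy in Theorem 2 is that of a thermal quantum oscillator (Holevo et al., 1999). Counting singular values of a product of two projections goes back to time–frequency analysis (Slepian & Pollak, 1961). The rotation of two Gaussian copies is due to Maurey and Pisier (Pisier, 1986). Importance sampling of a residual follows Wasilkowski & Woźniakowski (2007).

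## 3 Problem setup and main results

Let $H=\ell^2$. The known input law $\mu$ is that of $X=\sum_j\sqrt{\lambda_j}Z_je_j$, where the $Z_j$ are independent standard normals and $\lambda_1\ge\lambda_2\ge\dots\ge0$ is summable. The output space is $\mathcal Y=\mathbb R^d$, or $\ell^2$ if $d=\infty$. Write $s=r+\alpha$ with $r\in\mathbb N_0$ and $0<\alpha\le1$, and put $\bar s=\min\{s,1\}$. The class $\mathcal F^s$ consists of the $r$ times Fréchet differentiable maps $f:H\to\mathcal Y$ such that, for all $x,y$,

$$\|D^jf(x)\|\le1\quad(0\le j\le r),\qquad \|D^rf(x)-D^rf(y)\|\le|x-y|^\alpha .\tag{1}$$

Derivatives carry the multilinear operator norm. For $s=d=1$ this is the class of Anonymous (2026).

| Experiment | Data |
|---|---|
| $\mathsf P,1$ | $m$ independent inputs $X_t\sim\mu$ with labels $Y_t=f(X_t)+\xi_t$ |
| $\mathsf A,1$ | answers $f(x_t)+\xi_t$ at up to $m$ adaptively chosen points |
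| $\mathsf A,0$ | answers $f(x_t)$ at up to $m$ adaptively chosen points |

Procedures are measurable and may use an independent random seed. Fix an integer $K\ge2$. The $\xi_t$ are fresh centered Gaussian vectors with independent coordinates, whose variances satisfy $\upsilon_i\ge K^{-i}$ and $\sum_i\upsilon_i\le K$. This includes unit scalar noise. With $\|\cdot\|_2$ the norm of $L^2(\mu;\mathcal Y)$, the risks in experiment $\mathsf B$ are

$$R_m^{\mathsf B}=\inf_{\widehat f}\sup_{f\in\mathcal F^s}\mathbb E\|\widehat f-f\|_2,\qquad Q_m^{\mathsf B}=\inf_{\widehat f}\sup_{f\in\mathcal F^s}\mathbb E\|\widehat f-f\|_2^2 .\tag{2}$$

For the first theorem we assume that, for some $\tau>1$ and all $j\ge i\ge1$,

$$K^{-1}\le\lambda_1\le K,\qquad \lambda_j\le K(i/j)^\tau\lambda_i,\qquad \lambda_{K^i}\le K\lambda_i^{\max\{s,1\}}.\tag{3}$$

The last condition is automatic for $s\le1$. For $\rho>0$ put

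$$k(\rho)=\#\{j:\lambda_j\ge\rho^2\},\qquad N(\rho)=\prod_{j\le k(\rho)}\frac{\sqrt{\lambda_j}}{\rho}.$$

For $\sigma\in\{0,1\}$, let $\rho_\sigma\in(0,\sqrt{\lambda_1}]$ be the unique solution of

$$N(\rho_\sigma)=m\,(\rho_\sigma^2/\lambda_1)^{s\sigma},\tag{4}$$

and set $k_\sigma=k(\rho_\sigma)$ and $\varepsilon_\sigma=\rho_\sigma^s\min\{1,d/k_\sigma\}^{\bar s/2}$.

**Theorem 1 (sharp rates).** Assume (3). For all $m\ge1$ and $1\le d\le\infty$,

$$R_m^{\mathsf P,1}\asymp R_m^{\mathsf A,1}\asymp\varepsilon_1,\qquad R_m^{\mathsf A,0}\asymp\varepsilon_0 .$$

The squared risks have orders $\varepsilon_1^2$ and $\varepsilon_0^2$, respectively. All constants depend only on $s,\tau,K$. The lower bound for $(\mathsf A,0)$ remains valid if a query returns the whole germ of $f$ at the queried point, and hence every derivative that exists there.

*Table 1: Spectra satisfying (3), and the orders of the scales in Theorem 1. Here $L=\log(m+2)$.*

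| Spectrum | $\rho_\sigma$ | $k_\sigma$ |
|---|---|---|
| $\lambda_j\asymp j^{-\tau}$, $\tau>1$ | $L^{-\tau/2}$ | $L$ |
| $\lambda_j=e^{-aj^\omega}$, $0<\omega\le1$ | $\exp\{-\frac a2(\frac{2(\omega+1)L}{a\omega})^{\omega/(\omega+1)}\}$ | $L^{1/(\omega+1)}$ |
| fixed rank $n$ | $m^{-1/(n+2s\sigma)}$ | $1$ |

The exact constant requires a finer count than $N$. For $u>0$ define $n>0$ by $n(n+1)=u$, and put

$$\operatorname{ent}(u)=(n+1)\log(n+1)-n\log n,\qquad S(\rho)=\sum_j\operatorname{ent}(\lambda_j/\rho^2).$$

With $Z$ standard normal, put

$$\phi(h)=2\,\mathbb E\big[Z^{2r}(1-\cos hZ)\big],\qquad M_s=\sup_{h>0}h^{-2\alpha}\phi(h).$$

For integer $s$ the supremum is the limit at $h=0$, so $M_s=(2s-1)!!$.

**Theorem 2 (exact constant).** Let $s>0$ and $d=\infty$. In place of (3), assume that $\lambda_j=O(j^{-\tau})$ for some $\tau>1$ and that $\lambda_j^{1/j}\to1$. Define $\rho_*$ by $S(\rho_*)=\log m$. In each of the three experiments, as $m\to\infty$,

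$$Q_m^{\mathsf B}\sim(R_m^{\mathsf B})^2\sim\rho_*^{2s}/M_s .$$

If $\lambda_j\sim cj^{-\tau}$, then

$$\rho_*^2\sim c\left(\frac{I_\tau}{\log m}\right)^\tau,\qquad I_\tau=\int_0^\infty\beta\,\big(2\sinh(\beta/2)\big)^{2/\tau-2}\,d\beta .$$

Brownian motion and the Brownian bridge have $\tau=2$, $c=\pi^{-2}$ and $I_2=\pi^2/2$. This gives the formula in the introduction.

## 4 Proof overview

### 4.1 Comparison of observation models

A learner with exact answers can add noise to them, and a learner who chooses the inputs can draw them from $\mu$. Therefore

$$R_m^{\mathsf A,0}\le R_m^{\mathsf A,1}\le R_m^{\mathsf P,1},\qquad Q_m^{\mathsf A,0}\le Q_m^{\mathsf A,1}\le Q_m^{\mathsf P,1},\qquad (R_m^{\mathsf B})^2\le Q_m^{\mathsf B}.\tag{5}$$

The last inequality is Jensen's. We prove lower bounds for $R$ and upper bounds for $Q$. Noisy regression with an optimized iid design lies between $(\mathsf A,1)$ and $(\mathsf P,1)$, so both theorems apply to it.

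### 4.2 Lower bound via Gaussian fields

Let $G:\mathbb R^k\to\mathbb R^p$ be the smooth centered Gaussian field whose components are independent with covariance $e^{-|x-y|^2/2}$. For $p\le k$, its derivatives at a given point are typically $O(\sqrt k)$. We need this bound at all points. We also need to limit what an exact answer can reveal.

**Lemma 3 (regularized field).** Fix an integer $q\ge1$ and $\eta>0$. There is $C=C(q,\eta)$ such that, for all $1\le p\le k$, some smooth field $G^\sharp$, measurable with respect to $G$, has the following properties.

1. $\|D^jG^\sharp(x)\|\le C\sqrt k$ for all $x$ and $0\le j\le q$.
2. $\mathbb E|G^\sharp(x)-G(x)|^2\le\eta p$ for every $x$.
3. For each $x$, the germ of $G^\sharp$ at $x$ takes at most $\exp(e^{Ck})$ values.

Appendix B proves the lemma. At length scale $c_0\rho$, the field has at least of order $c_0^{-k}N(\rho)$ degrees of freedom under $\mu$. For small $c_0$ this exceeds the information in $m$ answers (Appendix C). For Theorem 2 we replace the field by a random rotation of its feature map.

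### 4.3 Upper bound via Hermite approximation

Let $V\subset L^2(\mu)$ have a finite orthonormal basis $(\varphi_i)$. In $(\mathsf P,1)$, estimate the coefficients of $f$ by $m^{-1}\sum_tY_t\varphi_i(X_t)$. These estimates are unbiased, and $\mathbb E[|Y_t|^2\mid X_t]\le1+K$. Hence

$$\mathbb E\|\widehat f-f\|_2^2\le\operatorname{dist}(f,V\otimes\mathcal Y)^2+(1+K)\dim V/m.\tag{6}$$

A weighted Hermite projection $\Pi$ has the right bias, but its rank is too large for our purposes. We restrict to a set $\Omega$ of typical inputs and discard the small singular values of $\mathbf 1_\Omega\Pi$. About $e^{S(\rho)}$ directions remain (Appendix D).

To compute the bias exactly, we follow $f$ along a stationary Gaussian path that is almost a straight line. Along this path a Hermite component has an almost Gaussian frequency distribution, which produces $M_s$ (Appendix E).

## 5 Fixed designs

Let $(\mathsf D,0)$ and $(\mathsf D,1)$ denote exact and noisy observations at $m$ deterministic points chosen in advance, with repetitions allowed.

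**Theorem 4 (fixed-design rates).** Under (3), uniformly in $m$ and $d$,

$$R_m^{\mathsf D,0}\asymp\rho_0^s\,k_0^{\min\{s,2\}/2},\qquad R_m^{\mathsf D,1}\asymp\rho_0^s\,k_0^{\min\{s,2\}/2}+\varepsilon_1 .$$

The squared risks have the squares of these orders.

For $\lambda_j\asymp j^{-\tau}$ both errors have order $(\log m)^{-(s\tau-\min\{s,2\})/2}$. The case $s=1$ of this polynomial rate is due to Liu (2026). Appendix F gives the proof.

## 6 Conclusion

Under (3), a resolution and an effective dimension determine the minimax risk for every smoothness order and output dimension. For infinite-dimensional outputs and subexponential spectra, the entropy $S$ and the number $M_s$ determine the leading constant.

We have not determined the constant for finite output dimension, nor the order of the risk for completely arbitrary spectra. The input law is known throughout, and we make no claim about computational cost.

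## A Model and spectral estimates

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $s,\tau,K$. Operators on scalar $L^2$ spaces act coordinatewise on $\mathcal Y$-valued functions, with the same norm. We identify $\mathbb R^J$ with the span of $e_1,\dots,e_J$ and write $f_J(x)=f(x_{\le J})$. By (1) and Jensen's inequality, for any spectrum,

$$\|f-f_J\|_2\le\Big(\sum_{j>J}\lambda_j\Big)^{\bar s/2}.\tag{A.1}$$

### A.1 Consequences of the spectral condition

Assume (3). Let $0<\rho\le\sqrt{\lambda_1}$ and $k=k(\rho)\ge1$. Since $\lambda_{k+1}<\rho^2\le\lambda_k$,

$$\lambda_j\le C\rho^2(k/j)^\tau\quad(j>k),\qquad k\rho^2\le\sum_j\lambda_j\le C.\tag{A.2}$$

Put $J_0=K^{k+1}$. For $J\ge J_0$, condition (3) gives $\sum_{j>J}\lambda_j\le C\rho^{2\max\{s,1\}}J_0^\tau J^{1-\tau}$. Take $J=\lceil(e^kJ_0^\tau)^{1/(\tau-1)}\rceil$, or the rank of the covariance if that is smaller. Then

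$$k\le J\le e^{Ck},\qquad\lambda_J>0,\qquad\|f-f_J\|_2\le Ce^{-ck}\rho^s .\tag{A.3}$$

Let $A\ge1$ with $A\rho\le\sqrt{\lambda_1}$, and put $k'=k(A\rho)$. Then

$$N(A\rho)\le A^{-k'}N(\rho),\qquad k'\le k\le CA^{2/\tau}k'.\tag{A.4}$$

For the last inequality, when $k>k'$, apply (A.2) at scale $A\rho$ with $j=k$.

Finally, for $c_0>0$ the density of $X_{\le k}/(c_0\rho)$ is at most

$$(2\pi)^{-k/2}c_0^k/N(\rho).\tag{A.5}$$

### A.2 The examples

Each spectrum in Table 1 satisfies (3) for large $K$. For the last two, take $\tau=2$.

If $\lambda_j\asymp j^{-\tau}$, then $k(\rho)\asymp\rho^{-2/\tau}$ and $k(e\rho)\le\log N(\rho)\le Ck(\rho)$. Thus (4) gives $L\asymp\rho_\sigma^{-2/\tau}$.

If $\lambda_j=e^{-aj^\omega}$, put $y=\log\rho^{-2}$. Integral comparison gives

$$\log N(\rho)=\frac{\omega}{2(\omega+1)}a^{-1/\omega}y^{1+1/\omega}+O(y).$$

For $\omega\le1$, equation (4) therefore determines $y$ up to $O(1)$, with the value in the table.

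For rank $n$ we have $N(\rho)\asymp\rho^{-n}$.

## B Gaussian field and multiscale cutoff

We prove Lemma 3. Constants here depend only on $q$ and $\eta$.

### B.1 Local suprema

Consider the variables $\langle v,D^jG(x)[u_1,\dots,u_j]\rangle$, with $j\le q+2$ and $v,u_i$ in unit balls. Differentiating the kernel shows that two such variables, located at $x$ and $x'$, have covariance at most $Ce^{-|x-x'|}$ in absolute value. Define

$$M(y)=\sup_{|x-y|\le1}\ \max_{j\le q+1}\|D^jG(x)\|.$$

For each $j\le q+1$, the variable above is $C$-Lipschitz in $L^2$ as a function of $(x,v,u_1,\dots,u_j)$. This parameter ranges over a product of unit balls of total dimension at most $(q+3)k$. Dudley's entropy bound gives $\mathbb EM(y)\le C\sqrt k$.

### B.2 Clusters of large values

Fix a maximal $1$-separated set $\Lambda\subset\mathbb R^k$. A ball of radius $R\ge1$ contains at most $(3R)^k$ of its points. Put $r_n=41^{n+1}$. For a threshold $T$ to be chosen, define

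$$B_0=\{y\in\Lambda:M(y)>T\sqrt k\},\qquad B_{n+1}=\{y\in B_n:\ r_n\le|y-y'|\le10r_n\text{ for some }y'\in B_n\}.$$

A $0$-tree at $y\in\Lambda$ is the set $\{y\}$. An $(n+1)$-tree at $y$ is the union of an $n$-tree at $y$ and an $n$-tree at some $y'\in\Lambda$ with $r_n\le|y-y'|\le10r_n$. If $y\in B_n$, then some $n$-tree at $y$ lies in $B_0$.

An $n$-tree lies within $\sum_{i<n}10r_i\le r_n/4$ of its root. The two halves of an $(n+1)$-tree are therefore at least $r_n/2$ apart. So an $n$-tree has $2^n$ points. Seen from any one of them, the others form groups of sizes $2^i$ at distances at least $r_i/2$, for $i<n$.

The number $b_n$ of $n$-trees at a root, maximized over roots, satisfies $b_{n+1}\le(30r_n)^kb_n^2$. Since $\sum_i2^{-i}\log(30r_i)<\infty$, we have $b_n\le e^{Ck2^n}$.

For a fixed $n$-tree, the sum of $M(y)$ over its points is the supremum of a centered Gaussian process. Its mean is at most $C2^n\sqrt k$. The variance of the process is at most

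$$C2^n\Big(1+\sum_i2^ie^{2-r_i/2}\Big)\le C2^n .$$

By Gaussian concentration, for $T>C$ the tree lies in $B_0$ with probability at most $\exp\{-c(T-C)^2k2^n\}$. A union bound shows that, for any prescribed $b$, we can choose $T=T(q,b)$ so that

$$\mathbb P(y\in B_n)\le e^{-bk2^n}\qquad(y\in\Lambda,\ n\ge0).\tag{B.1}$$

In particular, $\bigcap_nB_n$ is almost surely empty.

### B.3 The cutoff

Two points of $B_n\setminus B_{n+1}$ are at distance less than $r_n$ or more than $10r_n$. Select a maximal $r_n$-separated subset $\Gamma_n$ of this set, greedily in a fixed enumeration of $\Lambda$. Its points are more than $10r_n$ apart.

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. Put

$$\chi_n(x)=1-\sum_{z\in\Gamma_n}\psi(|x-z|^2/r_n^2),\qquad\chi=\prod_{n\ge0}\chi_n .$$

The summands have disjoint supports. Hence $0\le\chi_n\le1$ and $\|D^j\chi_n\|\le(C/r_n)^j$ for $1\le j\le q+1$.

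By (B.1), the probability that $\chi_n$ is not identically $1$ on a given unit ball is at most $(12r_n)^ke^{-bk2^n}$. For large $b$, the sum $\eta'$ of these bounds is as small as we wish, uniformly in $k$. By Borel–Cantelli the product is almost surely locally finite. Leibniz's rule then gives $\|D^j\chi\|\le(\sum_nC/r_n)^j\le C$.

Every $x$ is within distance $1$ of some $y\in\Lambda$. If $y\in B_0$, then $y\in B_n\setminus B_{n+1}$ for some $n$, and $\chi_n$ vanishes near $x$. Otherwise $M(y)\le T\sqrt k$. Thus $g=\chi G$ satisfies $\|D^jg\|\le C\sqrt k$ everywhere, for $j\le q+1$. Since $\mathbb E|G(x)|^4\le3p^2$, Cauchy–Schwarz gives

$$\mathbb E|g(x)-G(x)|^2\le\sqrt{3\eta'}\,p .$$

On the exceptional null event set $g=0$.

### B.4 Rounding

Choose a nonnegative $\varphi\in C_c^\infty(-1,1)$ whose integer translates sum to $1$. For $0<\delta<1$ and $z\in\mathbb Z^k$, put $\varphi_z(x)=\prod_i\varphi(x_i/\delta-z_i)$. Each point lies in at most $2^k$ of the supports.

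Let $P_z$ be the degree-$q$ Taylor polynomial of $g$ at $\delta z$, with its coefficients in powers of $x-\delta z$ rounded to multiples of $\delta^{q+1}$. Define $G^\sharp=\sum_z\varphi_zP_z$. On the support of $\varphi_z$, for $j\le q$,

$$\|D^j(g-P_z)\|\le Ck^C\delta^{q+1-j},\qquad\|D^j\varphi_z\|\le Ck^C\delta^{-j}.$$

Hence $\|D^j(g-G^\sharp)\|\le C2^kk^C\delta$ for $j\le q$. Taking $\eta'$ small and $\delta=e^{-C'k}$, with $C'$ large, proves properties 1 and 2.

A germ of $G^\sharp$ is determined by at most $2^kp(k+1)^q$ rounded coefficients. Each has at most $e^{Ck}$ possible values. This proves property 3. ∎

## C Scaling and adaptive lower bound

Fix $\sigma\in\{0,1\}$. Write $\rho=\rho_\sigma$, $k=k_\sigma$, $N=N(\rho)$, $p=\min\{d,k\}$ and $\theta=p/k$. Let $b=c_0\rho$, where $c_0\le K^{-1/2}$ will be chosen last. Thus $b\le1$.

**The prior.** Apply Lemma 3 with $q=r+1$. If $s>1$, put $g=G^\sharp$. If $s\le1$, let $g$ be the projection of $G^\sharp$ onto the ball of radius $C_1\sqrt p$. This projection is $1$-Lipschitz, and it moves $G(x)$ by at most $3p/C_1^2$ in mean square. With $\eta$ small and $C_1$ large, in both cases

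$$\mathbb E|g(x)-G(x)|^2\le p/64\qquad\text{for all }x.\tag{C.1}$$

Using the first $p$ output coordinates, define

$$f(x)=a\,g(x_{\le k}/b),\qquad a=c_1b^s\theta^{\bar s/2}/\sqrt p .$$

For $s>1$ we have $\|D^jf\|\le Cc_1b^{s-j}$ for $j\le r+1$. Interpolating between orders $r$ and $r+1$ bounds the Hölder seminorm by $Cc_1$. For $s\le1$, the map $g/\sqrt p$ is bounded by $C$ and is $C\theta^{-1/2}$-Lipschitz. Its $s$-Hölder seminorm is therefore at most $C\theta^{-s/2}$. In either case a small $c_1$, independent of $c_0$, ensures $f\in\mathcal F^s$ and $\sup|f|\le\rho^s$.

**Small balls.** Regard $G$ and $g$ as elements of $L^2(\mu;\mathcal Y)$ through $x\mapsto x_{\le k}/b$. The covariance eigenvalues $\kappa_i$ of $G$ sum to $p$. By (A.5) and Schur's test, each is at most $\kappa=c_0^k/N$. For any fixed $h\in L^2(\mu;\mathcal Y)$,

$$\mathbb Ee^{-\|G-h\|_2^2/(2\kappa)}\le\prod_i(1+\kappa_i/\kappa)^{-1/2}\le e^{-p\log2/(2\kappa)}.$$

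Since $\frac12\log2-\frac18>\frac15$, Markov's inequality gives

$$\mathbb P(\|G-h\|_2\le\sqrt p/2)\le e^{-1/(5\kappa)}.\tag{C.2}$$

**Information.** Let $I$ be the mutual information between $G$ and the transcript, including the seed. Given the past, the next query point is fixed.

An exact answer, or even a germ, then takes at most $\exp(e^{Ck})$ values. So $I\le me^{Ck}$ when $\sigma=0$.

A noisy answer carries conditional information at most its mean Kullback–Leibler divergence from pure noise. This is at most $K^k\rho^{2s}/2$. So $I\le mK^k\rho^{2s}$ when $\sigma=1$.

By (4), $I\le e^{Ck}N$ in both cases, with $C$ independent of $c_0$.

**Conclusion.** Consider the event $\|\widehat f/a-G\|_2\le\sqrt p/2$. If $G$ and the transcript were independent, (C.2) would bound its probability. By data processing for relative entropy, its actual probability is at most

$$5\kappa(I+\log2)\le5c_0^k(e^{Ck}+1)\le1/4$$

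for small $c_0$. By (C.1), $\mathbb P(\|g-G\|_2>\sqrt p/4)\le1/4$. Hence $\|\widehat f-f\|_2\ge a\sqrt p/4$ with probability at least $1/2$. The worst-case risk dominates the prior average, so

$$R_m^{\mathsf A,\sigma}\ge a\sqrt p/8\ge c\,\varepsilon_\sigma .$$

With (5), this proves all lower bounds in Theorem 1. ∎

## D Hermite estimator and completion of Theorem 1

Sections D.1 and D.2 do not use (3).

### D.1 Weights and Hermite tails

For $u=n(n+1)>0$ put $\beta(u)=\log(1+1/n)$ and $w(u)=\beta(u)/(2n+1)$. Then $w=\operatorname{ent}'$ and $uw(u)\le n\beta(u)\le\min\{1,\operatorname{ent}(u)\}$. Using $n\asymp u$ for $u\le1$ and $n\asymp\sqrt u$ for $u\ge1$, we get

$$\begin{gathered}uw(u)\asymp\min\{1,u\}\log(2+1/u),\qquad \operatorname{ent}(u)\le\tfrac12\log_+u+Cuw(u),\\ u\beta(u)^2\le Cuw(u)\log(2+1/u).\end{gathered}\tag{D.1}$$

Fix $\rho>0$ and $J$ with $\lambda_J>0$. For $j\le J$ set

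$$u_j=\max\{\lambda_j/\rho^2,1/J\},\qquad w_j=w(u_j),\qquad E=\sum_{j\le J}w_ju_j,\qquad\bar S=\sum_{j\le J}\operatorname{ent}(u_j).$$

Then

$$w_j\lambda_j\le\rho^2,\qquad\sum_{j\le J}w_j\lambda_j\le\rho^2E,\qquad w_*:=\max_{j\le J}w_j\le C\log(2J).\tag{D.2}$$

Let $H_\gamma$, $\gamma\in\mathbb N_0^J$, be the orthonormal Hermite products in $z_j=x_j/\sqrt{\lambda_j}$, and write $f_J=\sum_\gamma c_\gamma H_\gamma$. Put $\nu_\gamma=\sum_jw_j\gamma_j$. Let $\Pi_U$ be the orthogonal projection onto the span of $\{H_\gamma:\nu_\gamma\le U\}$.

**Lemma D.1.** Put $\vartheta=\min\{1,d/E\}$. For $f\in\mathcal F^s$ and $U>0$,

$$\|f_J-\Pi_{U+rw_*}f_J\|_2^2\le9\,(\rho^2E/U)^s\,\vartheta^{\bar s}.$$

*Proof.* A linear map $T:\mathbb R^J\to\mathcal Y$ has $\|T\|_{\rm HS}^2\le d\|T\|^2$. By (D.2),

$$\sum_jw_j\lambda_j|Te_j|^2\le\vartheta\rho^2E\,\|T\|^2.\tag{D.3}$$

Suppose $r=0$, and put $\delta^2=\vartheta\rho^2E/U$. On a maximal $\delta$-separated subset of $\mathbb R^J$, the map $f$ is $\delta^{s-1}$-Lipschitz. Kirszbraun's theorem extends it to a map $g$ with the same Lipschitz constant, and $\sup|f_J-g|\le2\delta^s$. Gaussian integration by parts and (D.3) give

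$$\sum_\gamma\nu_\gamma|g_\gamma|^2=\sum_jw_j\lambda_j\|\partial_jg\|_2^2\le U\delta^{2s}.$$

Thus $\|g-\Pi_Ug\|_2\le\delta^s$ and $\|f_J-\Pi_Uf_J\|_2\le3\delta^s$.

Suppose $r\ge1$. Let $X,X'\in\mathbb R^J$ be jointly Gaussian copies of $X_{\le J}$, with independent coordinate pairs of correlation $e^{-w_j/U}$. Then $\mathbb E|X-X'|^2\le2\rho^2E/U$. For square-integrable $g$,

$$\mathbb E|g(X)-g(X')|^2=2\sum_\gamma(1-e^{-\nu_\gamma/U})|g_\gamma|^2.$$

Apply this to $g=\partial_{j_1}\cdots\partial_{j_r}f_J$, multiply by $\prod_iw_{j_i}\lambda_{j_i}$, and sum over $j_1,\dots,j_r$. Use (D.3) in one slot and (D.2) in the others. By (1), the left side is then at most $\vartheta(\rho^2E)^r(2\rho^2E/U)^\alpha$.

To describe the right side, view $\gamma$ as a collection of labelled items, $\gamma_j$ of which have weight $w_j$. By the Hermite lowering rule, the coefficient of $|c_\gamma|^2$ is

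$$2\sum a_1\cdots a_r\big(1-e^{-(\nu_\gamma-a_1-\dots-a_r)/U}\big).$$

The sum runs over ordered $r$-tuples of distinct items, with weights $a_1,\dots,a_r$. If $\nu_\gamma>U+rw_*$, removing up to $r$ items leaves total weight above $U$. The coefficient is then at least $2(1-e^{-1})U^r$, and the bound follows. ∎

### D.2 Counting the visible directions

**Lemma D.2.** For $0<\epsilon\le1$ there is a set $\Omega\subset\mathbb R^J$ with $\mathbb P(X_{\le J}\notin\Omega)\le e^{-\epsilon^2E/8}$ and the following property. For all $U,\eta>0$, some operator $\mathcal R$ satisfies

$$\|\mathbf 1_\Omega\Pi_U-\mathcal R\|\le\eta,\qquad\operatorname{rank}\mathcal R\le\eta^{-2/\epsilon}\exp(\bar S+U-E+14\epsilon E).$$

*Proof.* Take $\Omega=\{\sum_jw_ju_jz_j^2\le(1+\epsilon)E\}$. We have $w_ju_j\le1$, and $\mathbb Ee^{t(Z^2-1)}\le e^{2t^2}$ for $0\le t\le1/4$. Chernoff's bound with parameter $\epsilon/4$ gives the probability estimate.

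Let $\mathcal N$ be the one-dimensional operator that multiplies the Hermite polynomial of degree $i$ by $i$. After the unitary change to Lebesgue measure, Mehler's formula gives $e^{-t(\mathcal N+1/2)}$ the kernel

$$(4\pi\sinh t)^{-1/2}\exp\left\{-\frac{(z^2+z'^2)\cosh t-2zz'}{4\sinh t}\right\}.$$

Multiplying on both sides by $e^{-az^2/2}$, with $a\ge0$, replaces $\cosh t$ by $\cosh t':=\cosh t+2a\sinh t$. A unitary dilation turns the result into the same kernel with parameter $t'$. Hence $e^{-az^2/2}e^{-t\mathcal N/2}$ has squared singular values $e^{t/2-t'(i+1/2)}$, $i\ge0$.

In coordinate $j$ take $t=\epsilon w_j$ and $t'=\epsilon\beta_j$, where $\beta_j=\beta(u_j)$. This determines $a_j\ge0$. The function $\log(\sinh x/x)$ has derivative in $[0,1]$ on $(0,\infty)$. Also $\beta_j-w_j\le2$ and $\beta_j^2-w_j^2=4w_j^2u_j$. Therefore

$$a_j=\frac{\int_t^{t'}\sinh x\,dx}{2\sinh t}\le e^{t'-t}\,\frac{t'^2-t^2}{4t}\le\epsilon e^{2\epsilon}w_ju_j .$$

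Let $\mathcal LH_\gamma=\nu_\gamma H_\gamma$ and $\mathcal T=e^{-\sum a_jz_j^2/2}e^{-\epsilon\mathcal L/2}$. The identities $2\sinh(\beta/2)=u^{-1/2}$ and $\beta(n+\frac12)=2uw+\frac w2$ give

$$\operatorname{ent}(u)=2uw+w/2-\log\big(2\sinh(\beta/2)\big).$$

So the singular values of $\mathcal T$ satisfy

$$\sum_is_i(\mathcal T)^{2/\epsilon}=\prod_j\frac{e^{w_j/2}}{2\sinh(\beta_j/2)}=e^{\bar S-2E}.$$

Now factor

$$\mathbf 1_\Omega\Pi_U=\big(\mathbf 1_\Omega e^{\sum a_jz_j^2/2}\big)\,\mathcal T\,\big(e^{\epsilon\mathcal L/2}\Pi_U\big).$$

Raised to the power $2/\epsilon$, the norms of the outer factors are at most $\exp\{e^{2\epsilon}(1+\epsilon)E\}$ and $e^U$. Since $e^{2\epsilon}(1+\epsilon)\le1+14\epsilon$,

$$\sum_is_i(\mathbf 1_\Omega\Pi_U)^{2/\epsilon}\le\exp(\bar S+U-E+14\epsilon E).$$

Truncating the singular value decomposition at $\eta$ gives $\mathcal R$. ∎

### D.3 A product rule

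For the rest of this appendix assume (3). Let $0<\rho\le\sqrt{\lambda_1}$, $k=k(\rho)$ and $N=N(\rho)$, and take $J$ from (A.3).

**Lemma D.3.** There are a probability measure $\pi$ on $\mathbb R^J$ with at most $e^{Ck}N$ atoms, a space $V_0$ of functions of $x_{\le J}$ with $\dim V_0\le e^{Ck}N$, and a linear contraction $\mathcal A:L^2(\pi)\to V_0\subset L^2(\mu)$ with the following properties. Every $f\in\mathcal F^s$ satisfies

$$\|f-\mathcal Af\|_2\le C\rho^sk^{\min\{s,2\}/2},$$

and some $g\in V_0\otimes\mathcal Y$ satisfies $\|f_J-g\|_{L^4(\mu)}\le C(\rho\sqrt k)^s$.

*Proof.* **Blocks.** Partition $\{1,\dots,J\}$ into the singletons $\{j\}$, $j\le k$, and the nonempty sets among

$$I_i=\{k<j\le J:\ i-1<k^\tau j^{1-\tau}\le i\},\qquad1\le i\le k.$$

Integral comparison gives $\sum_{j\in I_i}(k/j)^\tau\le1+1/(\tau-1)$. By (A.2), each $I_i$ has total variance at most $C\rho^2$. Also $|I_1|\le J$, and $|I_i|\le1+C(k/(i-1))^{\tau/(\tau-1)}$ for $i\ge2$. Since $k^k/k!\le e^k$, the at most $2k$ blocks $B$ satisfy $\prod_B(1+|B|)\le e^{Ck}$.

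**Cells.** For $B=\{j\}$ with $j\le k$, round $\arctan z_j$ toward zero to a multiple $y$ of $\rho/\sqrt{\lambda_j}$, and put $q_B(x_j)=\sqrt{\lambda_j}\tan y$. This map has at most $5\sqrt{\lambda_j}/\rho$ values and error at most $\rho(1+z_j^2)$. For the other blocks put $q_B=0$. In all cases $\mathbb E|X_B-q_B(X_B)|^p\le C_p\rho^p$ for every $p\ge1$.

Call the level sets of $q_B$ cells. Let $V_B$ consist of the functions of $x_B$ that are polynomials of degree at most $r$ on each cell.

**Quadrature.** We use Tchakaloff's theorem in the form of Bayer & Teichmann (2006). For a finite measure concentrated on a Borel set and any $n$ integrable functions, a positive measure with at most $n$ atoms in that set has the same integrals.

Apply it on each cell to the law $\mu_B$ of $X_B$ and the polynomials of degree at most $2r+2$. This gives a probability measure $\pi_B$ with at most $(1+|B|)^{2r+2}$ atoms per cell. The norms of $L^2(\pi_B)$ and $L^2(\mu_B)$ agree on $V_B$. The orthogonal projection $\mathcal A_B$ of $L^2(\pi_B)$ onto $V_B$ is therefore a contraction into $L^2(\mu_B)$ that fixes $V_B$. Let $\pi$, $V_0$ and $\mathcal A$ be the tensor products. They have the stated sizes.

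**Errors.** Let $g(x)$ be the degree-$r$ Taylor polynomial of $f$ at $q(x)=(q_B(x_B))_B$, evaluated at $x\in\mathbb R^J$. Then $g\in V_0\otimes\mathcal Y$ and $|f_J-g|\le|x-q(x)|^s$. This gives the $L^4$ bound. The moment of order $2r+2\ge2s$ of $|x-q(x)|$ is the same under $\pi$ as under $\mu$. Since $\mathcal Ag=g$,

$$\|f_J-\mathcal Af\|_2\le\|f_J-g\|_2+\|f-g\|_{L^2(\pi)}\le C(\rho\sqrt k)^s.$$

The same argument in one block, with the other coordinates frozen, gives $\|(I-\mathcal A_B)f_J\|_{L^2(\mu_B)}\le C\rho^s$, uniformly in the frozen coordinates. Order the blocks and write

$$I-\mathcal A=\sum_B\Big(\prod_{B'<B}\mathcal A_{B'}\Big)(I-\mathcal A_B).$$

Contractivity gives $\|f_J-\mathcal Af\|_2\le Ck\rho^s$. Take the smaller of the two bounds and add (A.3). ∎

### D.4 The approximating space

By (D.1), (D.2), (A.2) and (A.3), we have $E\asymp k$, $w_*\le Ck$ and $\bar S\le\log N+Ck$. Put $\Pi=\Pi_{E+rw_*}$. Lemma D.2, with $\epsilon=1$ and $\eta=e^{-k}$, gives $\mu(\Omega^c)\le e^{-ck}$ and $\operatorname{rank}\mathcal R\le e^{Ck}N$. Define

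$$V=V_0+(\mathbf 1_\Omega\Pi+\mathbf 1_{\Omega^c})V_0+\operatorname{ran}\mathcal R.$$

With $g$ from Lemma D.3, the function $h=\mathbf 1_\Omega\Pi g+\mathbf 1_{\Omega^c}g+\mathcal R(f_J-g)$ lies in $V\otimes\mathcal Y$. Moreover,

$$f_J-h=\mathbf 1_\Omega(f_J-\Pi f_J)+(\mathbf 1_\Omega\Pi-\mathcal R)(f_J-g)+\mathbf 1_{\Omega^c}(f_J-g).$$

Lemma D.1 bounds the first term. The other two have norm at most $Ce^{-ck}(\rho\sqrt k)^s\le C\rho^s/\sqrt k$; for the last we use Hölder's inequality. With (A.3),

$$\dim V\le e^{Ck}N,\qquad\sup_{f\in\mathcal F^s}\operatorname{dist}(f,V\otimes\mathcal Y)\le C\rho^s\min\{1,d/k\}^{\bar s/2}.\tag{D.4}$$

### D.5 The estimators

Fix a large constant $A$. If $A\rho_\sigma>\sqrt{\lambda_1}$, then $\rho_\sigma\asymp k_\sigma\asymp1$ and the zero estimator suffices. Otherwise construct $\pi,\mathcal A,V$ at scale $A\rho_\sigma$, and put $k'=k(A\rho_\sigma)$. By (A.4) we have $k'\asymp k_\sigma$, so the distance in (D.4) is at most $C\varepsilon_\sigma$. For large enough $A$, (A.4) also gives

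$$\max\{\dim V,\ \#\operatorname{supp}\pi\}\le\tfrac14e^{-k'}N(\rho_\sigma).\tag{D.5}$$

**Passive noisy data.** By (4) and (D.5), $\dim V/m\le Ce^{-k'}\rho_1^{2s}\le C\varepsilon_1^2$. Then (6) gives $Q_m^{\mathsf P,1}\le C\varepsilon_1^2$.

**Exact queries.** Query the at most $m/4$ atoms of $\pi$ and form $\mathcal Af$. The residual $g=f-\mathcal Af$ can now be evaluated at the cost of one query.

Let $(\varphi_i)$ be an orthonormal basis of $V$, and put $\kappa=\sum_i\varphi_i^2/\dim V$. Draw $n=\lfloor m/2\rfloor\ge m/4$ independent points from $\kappa\,d\mu$. Estimate each coefficient of $g$ by the sample mean of $g\varphi_i/\kappa$. These estimates are unbiased, and their total variance is at most

$$\frac{\dim V}{n}\|g\|_2^2\le Ce^{-k'}\rho_0^{2s}k'^2\le C\varepsilon_0^2 .$$

Add the estimated projection of $g$ to $\mathcal Af$. Since $V_0\subset V$, the bias is $\operatorname{dist}(f,V\otimes\mathcal Y)$. Thus $Q_m^{\mathsf A,0}\le C\varepsilon_0^2$.

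Together with Appendix C and (5), this proves Theorem 1. ∎

## E The exact constant

Constants in this appendix may depend on $s$ and on the fixed spectrum.

### E.1 A sharp Hermite tail inequality

**Lemma E.1.** In the setting of Section D.1, put $\delta=\max\{1,w_*\}/E$. As $\delta\to0$,

$$\sup_{f\in\mathcal F^s}\|f_J-\Pi_Ef_J\|_2^2\le(M_s^{-1}+o(1))\rho^{2s}.$$

*Proof.* Fix $0<\epsilon<1$. We choose $h,A,\chi,T$ in this order, depending only on $s$ and $\epsilon$. Then we let $\delta\to0$.

**A filter.** Choose $h>0$ with $\phi(h)\ge(1-\epsilon)M_sh^{2\alpha}$. By Lemma D.1, choose $A>1$ so that $\|f_J-\Pi_{AE}f_J\|_2^2\le\epsilon\rho^{2s}$ whenever $\delta\le1$.

We claim that

$$F(a)=2\,\mathbb E\big[(\sqrt aZ)^{2r}(1-\cos(h\sqrt aZ))\big]$$

is increasing in $a>0$. Put $y=h\sqrt a$ and $m_i=2\mathbb E[Z^{2i}(1-\cos yZ)]$. Differentiating the $N(0,a)$ density gives $2aF'(a)=a^r(m_{r+1}-m_r)$. By Cauchy–Schwarz, $m_{i+1}/m_i$ is nondecreasing in $i$. Also $m_1-m_0=2y^2e^{-y^2/2}>0$. This proves the claim, so $F(a)\ge\phi(h)$ for $a\ge1$.

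For an even $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ with $0\le\chi\le1$, let $\zeta$ be the Schwartz function with Fourier multiplier $\chi$. Put $\psi(t)=\zeta^{(r)}(t+h)-\zeta^{(r)}(t)$, so that

$$|\widehat\psi(\omega)|^2=2\omega^{2r}(1-\cos h\omega)\chi(\omega)^2 .$$

Take $\chi=1$ on a large enough compact subset of $\mathbb R\setminus\{0\}$. Then

$$\mathbb E|\widehat\psi(\sqrt aZ)|^2\ge(1-\epsilon)\phi(h)\qquad(1\le a\le A).\tag{E.1}$$

Next choose $T$ so that every bounded measurable $\Delta:\mathbb R\to\mathcal Y$ satisfies

$$\frac1{2T}\int_{-T}^T|\zeta*\Delta|^2\le(1+\epsilon)\sup|\Delta|^2 .\tag{E.2}$$

Such a $T$ exists. Split $\Delta$ at $|t|=T+\sqrt T$, and use Plancherel's theorem for the inner part. On $[-T,T]$, the outer part changes the convolution by at most $\sup|\Delta|\int_{|t|>\sqrt T}|\zeta|$.

**A stationary path.** Let $X,X'\in\mathbb R^J$ be independent copies of $X_{\le J}$. Put $\omega_j=\sqrt{w_j/E}\le\sqrt\delta$ and

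$$X_j(t)=X_j\cos\omega_jt+X'_j\sin\omega_jt,\qquad Y(t)=f(X(t)).$$

The process $Y$ is stationary, and

$$\mathbb E\langle Y(t),Y(0)\rangle=\sum_\gamma|c_\gamma|^2\prod_j(\cos\omega_jt)^{\gamma_j}.$$

The product is the characteristic function of a sum $\Xi_\gamma$ of independent symmetric signs, $\gamma_j$ of which have size $\omega_j$. Therefore

$$\mathbb E|\psi*Y(t)|^2=\sum_\gamma|c_\gamma|^2\,\mathbb E|\widehat\psi(\Xi_\gamma)|^2.$$

The variance of $\Xi_\gamma$ is $\nu_\gamma/E$. If $\nu_\gamma\le AE$, replacing the signs one at a time by normal variables changes $\mathbb E|\widehat\psi(\Xi_\gamma)|^2$ by $O(\sum_j\gamma_j\omega_j^3)=O(\sqrt\delta)$. By (E.1), for every $t$,

$$\mathbb E|\psi*Y(t)|^2\ge(1-\epsilon-o(1))\,\phi(h)\sum_{E<\nu_\gamma\le AE}|c_\gamma|^2.\tag{E.3}$$

**Straightening the path.** Let $v=\dot X(0)$. By (D.2), $\mathbb E|v|^2\le\rho^2$, and each coordinate of $v$ has variance at most $\delta\rho^2$. Gaussian concentration gives $\mathbb E|v|^{2s}\le(1+o(1))\rho^{2s}$. Also $\mathbb E|\ddot X(t)|^2\le\delta\rho^2$. So, in every fixed $L^p$ norm,

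$$|X(t)-X|=O(\rho|t|),\qquad|X(t)-X-tv|=O(\sqrt\delta\,\rho t^2).$$

Put $y(t)=f(X+tv)$. Let $P$ be the degree-$r$ Taylor polynomial of $f$ at $X$, and put $g=f-P$. The function $P(X+tv)$ is a polynomial in $t$. The function $P(X(t))$ is a trigonometric sum with frequencies of size at most $r\sqrt\delta$. Since $\widehat\psi$ vanishes near zero, convolution with $\psi$ annihilates both once $\delta$ is small. Hence

$$\psi*Y-\psi*y=\psi*\big[g(X(\cdot))-g(X+\cdot\,v)\big].$$

If $r\ge1$, then $\|Dg(x)\|\le|x-X|^{s-1}$, and the bracket at time $t$ has $L^2$ norm $O(\sqrt\delta\,\rho^s|t|^{s+1})$. If $r=0$, its norm is $O(\delta^{s/2}\rho^s|t|^{2s})$. Because $\psi$ is a Schwartz function,

$$\sup_{|t|\le T}\mathbb E|\psi*Y(t)-\psi*y(t)|^2=o(\rho^{2s}).\tag{E.4}$$

**The bound on the line.** We have $\psi*y=\zeta*\Delta$, where $\Delta(t)=y^{(r)}(t+h)-y^{(r)}(t)$. By (1), $|\Delta|\le|v|^sh^\alpha$. Average (E.3) over $[-T,T]$ and use (E.2) and (E.4). This gives

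$$(1-\epsilon-o(1))\,\phi(h)\sum_{E<\nu_\gamma\le AE}|c_\gamma|^2\le(1+\epsilon+o(1))\,h^{2\alpha}\rho^{2s}.$$

All error terms are uniform in $f$. Add the tail above $AE$ and let $\epsilon\downarrow0$. ∎

### E.2 Scales

Assume the hypotheses of Theorem 2. Fix $\theta\in(1/\tau,1)$. Since $\operatorname{ent}(u)\le Cu^\theta$, the function $S$ is finite and continuous. It decreases strictly from $\infty$ to $0$. So $\rho_*$ is well defined for $m\ge2$, and it tends to zero. Put

$$\mathcal E(\rho)=-\tfrac12\rho S'(\rho)=\sum_j(\lambda_j/\rho^2)\,w(\lambda_j/\rho^2).$$

By (D.1), $\mathcal E(\rho)\ge ck(\rho)$, and $\mathcal E$ changes by a bounded factor when $\rho$ changes by a factor of at most $2$. Consequently

$$|S(\rho)-\log m|\ge c\,|\log(\rho/\rho_*)|\,\mathcal E(\rho)\qquad(\rho_*/2\le\rho\le2\rho_*).\tag{E.5}$$

Since $\lambda_{k(\rho)+1}<\rho^2$ and $\lambda_j^{1/j}\to1$, we have $\log(1/\rho)=o(k(\rho))$ as $\rho\to0$.

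Take $J=\lceil\rho^{-b}\rceil$ with a large fixed $b$. By (A.1) and $\lambda_j=O(j^{-\tau})$, we then have $\|f-f_J\|_2=o(\rho^s)$ uniformly in $f$, and $\sum_{j>J}\operatorname{ent}(\lambda_j/\rho^2)=o(1)$. The floor $1/J$ in the definition of $u_j$ changes $E$ and $\bar S$ by $O(\log J)$. Hence

$$E\sim\mathcal E(\rho),\qquad\bar S=S(\rho)+o(E),\qquad w_*+\log J+\log(1/\rho)=o(E).\tag{E.6}$$

### E.3 Passive upper bound

Fix $A\in(1,2]$ and take $\rho=A\rho_*$. Apply Lemma D.2 with $U=E$, $\eta=\rho^{s+1}$, and a fixed $\epsilon$ that is small compared with $\log A$. By (E.5) and (E.6), there is $c_A>0$ such that, for large $m$,

$$\operatorname{rank}\mathcal R/m\le e^{-c_AE}=o(\rho^{2s}).$$

Moreover,

$$f_J-\mathcal Rf_J=\mathbf 1_\Omega(f_J-\Pi_Ef_J)+(\mathbf 1_\Omega\Pi_E-\mathcal R)f_J+\mathbf 1_{\Omega^c}f_J .$$

The last two terms have norm $o(\rho^s)$, because $|f|\le1$. Lemma E.1 and (6), with $V=\operatorname{ran}\mathcal R$, give

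$$Q_m^{\mathsf P,1}\le(1+o(1))A^{2s}\rho_*^{2s}/M_s .\tag{E.7}$$

### E.4 The feature map

Let $W$ be an isonormal Gaussian process on $H$. Put $\Phi(x)=e^{iW(x)}$, with complex $L^2$ regarded as a real Hilbert space. Then $\langle\Phi(x),\Phi(y)\rangle=e^{-|x-y|^2/2}$, and

$$D^j\Phi(x)[u_1,\dots,u_j]=i^jW(u_1)\cdots W(u_j)\Phi(x).$$

Each derivative is bounded. We claim that

$$\|D^r\Phi(x+v)-D^r\Phi(x)\|^2\le M_s|v|^{2\alpha}.\tag{E.8}$$

For $r=0$ this is the definition of $M_s$. Let $r\ge1$. The left side is the supremum of $2\mathbb E[\prod_iW(u_i)^2(1-\cos W(v))]$ over unit vectors $u_i$. By Hölder's inequality it suffices to take all $u_i$ equal to one vector $u$.

Put $h=|v|$ and $y=|\langle u,v\rangle|\le h$. The expression then equals

$$2\{P(0)-e^{-h^2/2}P(y)\},\qquad P(y)=\mathbb E(Z+iy)^{2r}.$$

When $y=h$, this is $\phi(h)$. Up to sign, $P$ is the Hermite polynomial of degree $2r$. It is even, has only real zeros, and is positive at $0$. It therefore decreases between $0$ and its first positive zero $y_1$.

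Set $h'=y$ if $P(y)\le0$, and $h'=\min\{h,y_1\}$ otherwise. In each case $h'\le h$ and $e^{-h'^2/2}P(h')\le e^{-h^2/2}P(y)$. So the expression is at most $\phi(h')\le M_sh^{2\alpha}$. This proves (E.8).

### E.5 Adaptive lower bound

Fix $A\in(1,2]$, take $\rho=\rho_*/A$, and put $\Psi(x)=\Phi(x_{\le J}/\rho)$.

**The spectrum.** Under $N(0,\lambda)$, the kernel $e^{-(x-y)^2/(2\rho^2)}$ has eigenvalues $n^i/(n+1)^{i+1}$, $i\ge0$, where $n(n+1)=u=\lambda/\rho^2$ (Rasmussen & Williams, 2006, Section 4.3.1). These numbers form a geometric distribution. Under that distribution, minus the logarithm of the eigenvalue has mean $\operatorname{ent}(u)$ and variance $u\beta(u)^2$.

The nonzero eigenvalues $p_\gamma$ of $\int\Psi\otimes\Psi\,d\mu$ are products of such numbers, and they sum to $1$. Draw $\gamma$ with probability $p_\gamma$. Then $-\log p_\gamma$ has mean $S(\rho)-o(1)$. To bound its variance, use (D.1) and separate the indices with $\lambda_j/\rho^2<1/J$. The variance is at most $CE\log J+C\log^2J=o(E^2)$.

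By (E.5), $S(\rho)\ge\log m+2c_AE$ for some $c_A>0$ and all large $m$. By Chebyshev's inequality, the $m$ largest eigenvalues therefore have sum at most

$$me^{-S(\rho)+c_AE}+\mathbb P\big(-\log p_\gamma<S(\rho)-c_AE\big)=o(1).$$

Project $\Psi$ onto finitely many eigenvectors that carry mass at least $1-1/m$. Call the result $\Psi_0:H\to\mathbb R^D$. Uniformly over subspaces $F\subset\mathbb R^D$ of dimension at most $m$,

$$\int\operatorname{dist}(\Psi_0,F)^2\,d\mu\ge1-o(1).\tag{E.9}$$

**The prior.** Embed $\mathbb R^D$ in $\mathcal Y$. Let $O$ be a Haar-distributed orthogonal matrix, and put

$$f_O=\rho^sM_s^{-1/2}\,O\Psi_0 .$$

By (E.8), its Hölder seminorm is at most $1$. Its derivatives of order $j\le r$ are at most $C\rho^{s-j}$. Thus $f_O\in\mathcal F^s$ for large $m$.

Let $F_t$ be the span of $\Psi_0(x_1),\dots,\Psi_0(x_t)$. Given the seed and the first $t$ exact answers, the law of $O$ is invariant under right multiplication by orthogonal maps that fix $F_t$ pointwise. This follows by induction. The next query is determined by the past, and the subgroup fixing $F_{t+1}$ leaves the next answer unchanged. Conditioning on that answer therefore preserves invariance under this subgroup.

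Let $F$ be the final span. Let $O'$ equal $O$ on $F$ and $-O$ on $F^\perp$. Given the transcript, $O$ and $O'$ have the same law. The triangle inequality and (E.9) give

$$\mathbb E\|\widehat f-f_O\|_2\ge\tfrac12\mathbb E\|f_O-f_{O'}\|_2\ge(1-o(1))A^{-s}\rho_*^sM_s^{-1/2}.$$

Combine this with (E.7) and (5), and let $A\downarrow1$. This proves the first assertion of Theorem 2.

### E.6 Power laws

If $\lambda_j\sim cj^{-\tau}$, comparison of the monotone sum with an integral gives

$$S(\rho)\sim(c/\rho^2)^{1/\tau}\int_0^\infty\operatorname{ent}(x^{-\tau})\,dx .$$

By Fubini's theorem the integral equals $\int_0^\infty u^{-1/\tau}\operatorname{ent}'(u)\,du$. Substitute $u=(2\sinh(\beta/2))^{-2}$. Then $\operatorname{ent}'(u)\,du=\beta\,dn=-\beta u\,d\beta$, so the integral is $I_\tau$. Solving $S(\rho_*)=\log m$ completes the proof of Theorem 2. ∎

## F Fixed designs

### F.1 Upper bounds

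If $A\rho_0$ or $A\rho_1$ exceeds $\sqrt{\lambda_1}$, each bound involving that scale has constant order, and the zero estimator suffices. Otherwise take $\pi$ and $\mathcal A$ from Section D.5 with $\sigma=0$. Lemma D.3 gives the bound for $(\mathsf D,0)$.

For $(\mathsf D,1)$, observe each atom $x$ exactly $\lceil m\pi(\{x\})/2\rceil$ times, and let $\bar Y(x)$ be the average label. This uses at most $3m/4$ observations. In the orthonormal basis of normalized atom indicators of $L^2(\pi)$, the noise $\bar Y-f$ has independent centered coordinates. Each has second moment at most $2K/m$.

Take $V$ from Section D.5 with $\sigma=1$, let $P_V$ be the orthogonal projection onto it, and return $P_V\mathcal A\bar Y$. Since $\mathcal A$ is a contraction, the variance is at most $2K\dim V/m\le C\varepsilon_1^2$. The bias is at most $\|f-P_Vf\|_2+\|f-\mathcal Af\|_2$. This gives the stated bound.

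### F.2 Lower bounds

Write $k=k_0$ and $b=c_0\rho_0$. By (A.2), $b\sqrt k\le1$ for small $c_0$. Let $\mathcal S\subset\mathbb R^k$ be the image of the design under $x\mapsto x_{\le k}/b$.

We use the following theorem of Lasry & Lions (1986). If $u$ is bounded and uniformly continuous on a Hilbert space and $t>0$, then

$$v(x)=\sup_z\inf_y\left\{u(y)+\frac{|z-y|^2}{2t}-\frac{|z-x|^2}{t}\right\}$$

has a $(2/t)$-Lipschitz gradient. Taking $z=x$, or $y=x$, shows that $\inf_y\{u(y)+|x-y|^2/(2t)\}\le v(x)\le u(x)$.

Apply this with $t=k$ and $u=\min\{1,(\operatorname{dist}(\cdot,\mathcal S)/\sqrt k-1)_+\}$. Then $0\le v\le1$. Moreover $v=0$ within distance $\sqrt k$ of $\mathcal S$, and $v=1$ beyond distance $4\sqrt k$. Nonnegativity and the Lipschitz bound on the gradient imply $|\nabla v|\le2/\sqrt k$.

Put $\bar v(x)=\mathbb Ev(x+Z/2)$, with $Z\sim N(0,I_k)$. By Markov's inequality, $\bar v\le1/4$ on $\mathcal S$ and $\bar v\ge3/4$ beyond distance $5\sqrt k$. For $2\le j\le r+1$, moving $j-2$ derivatives onto the Gaussian density gives $\|D^j\bar v\|\le C/k$.

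Compose $\bar v$ with a fixed smooth function that is $0$ below $1/4$ and $1$ above $3/4$. The result $g$ vanishes on $\mathcal S$ and equals $1$ beyond distance $5\sqrt k$. By the chain rule,

$$\|D^jg\|\le Ck^{-\min\{j,2\}/2}\qquad(0\le j\le r+1).$$

By interpolation, the $\alpha$-Hölder seminorm of $D^rg$ is at most $Ck^{-\min\{s,2\}/2}$. In one output coordinate, define

$$f(x)=c_1b^sk^{\min\{s,2\}/2}g(x_{\le k}/b).$$

Its derivatives of order $j\le r$ are at most $Cc_1(b\sqrt k)^{s-j}$, and its Hölder seminorm is at most $Cc_1$. So $\pm f\in\mathcal F^s$ for small $c_1$.

A ball of radius $5\sqrt k$ has volume at most $(50\pi e)^{k/2}$. By (A.5) and $N(\rho_0)=m$, the $m$ such balls around $\mathcal S$ have total probability at most $(5\sqrt e\,c_0)^k\le1/2$ for small $c_0$. Hence $\|f\|_2\ge c\rho_0^sk^{\min\{s,2\}/2}$.

The targets $f$ and $-f$ produce the same data law, with or without noise. Both fixed-design risks are therefore at least this large. Finally, $R_m^{\mathsf D,1}\ge R_m^{\mathsf A,1}\ge c\,\varepsilon_1$. This proves Theorem 4. ∎
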